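# Nested Hyperintensional Intention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents form intentions about intentions, and they also foresee intentions without intending them. The hyperintensional logic of Khaitovich and Özgün cannot draw this distinction: their strong completeness theorem concerns one agent whose intentions have Boolean contents. We extend the theorem to arbitrarily nested intentions of finitely many agents and their groups, together with belief and a forcing notion of control. The new system is conservative over theirs. It is sound and strongly complete for models in which each decision problem carries a partition. On models of the original kind, where atoms generate the partitions, it is strongly complete over a vocabulary exactly when infinitely many atoms lie outside that vocabulary; otherwise compactness fails. For a fixed set of agents, satisfiability on these models is NEXPTIME-complete with control and EXPTIME-complete without it.

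## 1 Introduction

The side-effects of a plan may include other people's plans. A mayor who intends that a bridge be built may expect the local contractor to intend this too, without intending anything about the contractor's state of mind. A coach, by contrast, may well intend that her athlete intend to finish the race. Separating what is intended from what is merely foreseen is an old task for the theory of intention [4, 7], and it comes back once intention reports occur inside one another.

Beddor and Goldstein [1] approach side-effects by requiring the content of an intention to be defined on the agent's *decision problem*, which they model as a partition. Khaitovich and Özgün [14] treat problems as primitive objects ordered by parthood, and so obtain a hyperintensional logic. Their main theorem is its strong completeness for one agent and Boolean contents. They leave five extensions open: belief, control, nesting, dynamics, and several agents. About nesting they ask which problems an intention can solve, and how these relate to the problems solved by its content.

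We treat all of these extensions except dynamics in one system. Our guiding idea is that an intention report solves a problem only if its content does so *and* every complete solution to the problem settles the report. The results are as follows.

- We prove strong completeness for models in which problems carry partitions (Theorem 1). The proof covers a family of semantics, including one that extends [14] and one that extends [1].
- For models whose partitions are generated by atoms, as in [14], we find the exact reach of strong completeness. It holds over a vocabulary if and only if the vocabulary omits infinitely many atoms (Theorem 2).
- We prove a finite model property. For a fixed set of agents, and under an effectiveness assumption met by both semantics just mentioned, we determine the complexity of satisfiability (Theorem 3). In particular, the logic of [14] is EXPTIME-complete, and nesting, belief and groups do not raise this complexity.

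Section 2 lists the principles at stake. Section 3 reviews the closest frameworks and shows that the customary treatment of nesting gets these principles wrong. Section 4 presents the logic and the results, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Nested Intentions and Their Side-Effects

Read $I_i\varphi$ as "$i$ intends that $\varphi$", $B_i\varphi$ as "$i$ believes that $\varphi$", and $C_i\varphi$ as "$i$ can force $\varphi$". Read $S_i\varphi$ as "$\varphi$ is a partial solution to $i$'s decision problem". Three principles will concern us:

1. **Transparency:** $S_i\varphi\to S_iI_j\varphi$
2. **Closure under foreseen intentions:** $(I_i\varphi\wedge B_iI_j\varphi)\to I_iI_j\varphi$
3. **Control:** $I_i\varphi\to C_i\varphi$

**Example 1.** The mayor has two options, building the bridge and not building it. She settles on the first. She believes that the contractor intends the bridge to be built, but neither option guarantees this: the bridge could also go up against his wishes. His intention is no solution to her problem, and she does not intend it.

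**Example 2.** The coach is choosing among several speeches. Each would determine whether the athlete intends to finish, and whether he does finish. She picks one in order to produce that intention. Here another agent's intention is among her solutions, and she intends it.

Example 1 tells against principles 1 and 2. Example 2 shows that we cannot respond by declaring all nested intentions false. What separates the cases is whether the agent's options settle the embedded intention. This supports principle 3, an objective counterpart of the control constraint discussed in [1, 14]. We take forcing to be only a necessary condition on intending. As [14] argues, an agent may intend just one of two equivalent propositions.

## 3 Solutions, Partitions, and Transparency

Fix a countably infinite set $\mathsf{Prop}$ of atoms and a finite nonempty set $\mathsf{Ag}$ of agents. We recall the models of [14], adding agent indices and belief relations.

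**Definition 1 (Problem-sensitive models).** A problem-sensitive model consists of:

- a nonempty set $W$ of worlds and a valuation $V:\mathsf{Prop}\to2^W$;
- for each agent $i$, a serial, transitive and Euclidean doxastic relation $D_i$ on $W$, and a serial conative relation $R_i\subseteq D_i$;
- a complete join-semilattice $(P,\oplus)$ of problems, with order $\le$, and maps $f_i:W\to P$;
- an upward closed set $s(p)\subseteq P$ for each atom $p$, the set of problems that $p$ solves.

The language $\mathcal L_0$ of [14] has the global modality $\boxplus$ and one intention operator $I$, applied only to Boolean formulas $\alpha$. A problem is in $s(\alpha)$ iff it is in $s(p)$ for every atom $p$ of $\alpha$ (see [14, Definition 6 and Lemma 2]). Writing $[\![\alpha]\!]$ for the truth set, $I\alpha$ holds at $w$ iff $R(w)\subseteq[\![\alpha]\!]$ and $f(w)\in s(\alpha)$. Theorem 2 of [14] says that their system $\mathsf{Log}$ is sound and strongly complete for $\mathcal L_0$ under this semantics.

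Each problem $a$ induces a partition $\Pi_a$ of $W$, whose cells are its complete solutions [14, Appendix A]. Two worlds share a cell iff they agree on all atoms $p$ with $a\in s(p)$. We can therefore read $C_i\varphi$ as saying that some cell of $\Pi_{f_i(w)}$ is contained in $[\![\varphi]\!]$. We read $B_i$ as the box of $D_i$.

To allow nesting, we must extend $s$ to modal formulas. The customary choice is *transparency*: $s(O\varphi)=s(\varphi)$ for every modal operator $O$. This is how awareness generated by atoms works [8], and it is still the choice made in recent topic-sensitive logics [15]. For intention it gives the wrong verdicts.

**Proposition 1.** *With at least two agents, the transparent semantics validates principles 1 and 2 and invalidates principle 3.*

*Proof.* Principle 1 is immediate, and principle 2 follows from it because $R_i\subseteq D_i$.

For principle 3, let $W=\{w,v,z\}$ and $V(p)=\{w,v\}$, with all other atoms false everywhere. Take one problem $a$, solved by all atoms, so that $\Pi_a=\{\{w,v\},\{z\}\}$. Let $R_i(x)=D_i(x)=\{w\}$ for every $x$. For $j\ne i$, let $D_j=W\times W$, $R_j(w)=\{w\}$ and $R_j(v)=R_j(z)=\{z\}$. Then $[\![I_jp]\!]=\{w\}$. So $I_ip$, $B_iI_jp$ and $I_iI_jp$ hold at $w$, while $C_iI_jp$ does not. ∎

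The ingredients of our alternative have precedents. Ferguson [10] studies non-transparent subject matters for intensional formulas. Being a union of cells is the first notion of definedness in [1], and Singleton [21] axiomatizes it for a fixed partition. The operator $C$ is ability in the sense of Brown [5] and Pauly [18]; like Li and Ju [16], we do not assume independence of agents. Ciardelli [6] proves weak completeness for a logic of what individual agents force and determine in concurrent games. Herzig, Lorini and Perrotin [13] study nested control and attempts. None of these systems has a hyperintensional intention operator whose admissible contents depend on world-relative partitions and on the truth sets of other intention reports. This dependence is what we have to axiomatize.

## 4 A Logic of Nested Intention

### 4.1 Modal formulas as solutions

A *group* is a nonempty subset of $\mathsf{Ag}$, and we write $i$ for $\{i\}$. The language $\mathcal L$ is given by
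$$\varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid(\varphi\vee\varphi)\mid\boxplus\varphi\mid B_i\varphi\mid C_G\varphi\mid I_G\varphi,$$
where $G$ is a group. Its part without the operators $C_G$ is $\mathcal L^-$. We define $\bot$, $\to$ and $\leftrightarrow$ as usual, and put $\Diamond\varphi:=\neg\boxplus\neg\varphi$ and $C_\emptyset\varphi:=\boxplus\varphi$. Adapting a device from [11, 17, 14], we put
$$S_G\varphi:=I_G(\varphi\vee\neg\varphi).$$

A formula is *basic* if it is an atom or begins with a modal operator. The *content* $\theta^-$ of a basic formula $\theta$ is $\top$ if $\theta$ is an atom, and is $\varphi$ if $\theta=O\varphi$. Let $\mathsf{Mod}$ be the set of non-atomic basic formulas.

**Definition 2 (Models).** A *model* has components $W,V,D_i,R_i,P,\oplus,f_i$ as in Definition 1, together with:

- a partition $\pi(a)$ of $W$ for each $a\in P$, such that $\pi(b)$ refines $\pi(a)$ whenever $a\le b$;
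- an upward closed set $\sigma(\theta)\subseteq P$ for each basic $\theta$, the set of problems to which $\theta$ is relevant.

Groups pool their plans and fuse their problems: $R_G=\bigcap_{i\in G}R_i$ and $f_G(w)=\bigoplus_{i\in G}f_i(w)$. Since plans may conflict, $R_G$ need not be serial.

**Definition 3 (Semantics).** We define truth and the solution sets $s(\varphi)$ by simultaneous recursion. Atoms and connectives have their usual truth conditions, and
$$\begin{array}{lll}
w\models\boxplus\varphi&\text{iff}&[\![\varphi]\!]=W,\\
w\models B_i\varphi&\text{iff}&D_i(w)\subseteq[\![\varphi]\!],\\
w\models C_G\varphi&\text{iff}&X\subseteq[\![\varphi]\!]\text{ for some }X\in\pi(f_G(w)),\\
w\models I_G\varphi&\text{iff}&R_G(w)\subseteq[\![\varphi]\!]\text{ and }f_G(w)\in s(\varphi).
\end{array}$$
We put $s(\top)=P$, $s(\neg\varphi)=s(\varphi)$ and $s(\varphi\wedge\psi)=s(\varphi\vee\psi)=s(\varphi)\cap s(\psi)$. For basic $\theta$,
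$$s(\theta)=\{a\in\sigma(\theta)\cap s(\theta^-):[\![\theta]\!]\text{ is a (possibly empty) union of cells of }\pi(a)\}.$$

**Lemma 1.** *Each $s(\varphi)$ is upward closed. If $a\in s(\varphi)$, then $[\![\varphi]\!]$ is a union of cells of $\pi(a)$. Moreover, $w\models S_G\varphi$ iff $f_G(w)\in s(\varphi)$.*

*Proof.* The first two claims follow by induction on $\varphi$. The unions of cells of a partition form a Boolean algebra, and they remain unions of cells in every refinement. The last claim holds because $\varphi\vee\neg\varphi$ is true everywhere and $s(\varphi\vee\neg\varphi)=s(\varphi)$. ∎

A basic formula thus solves a problem when it is relevant, its content solves the problem, and every complete solution settles it. One may hold that for some formulas the last two conditions suffice. We leave the set of these formulas as a parameter.

**Definition 4 ($E$-models and standard models).** Let $E$ be a set of basic formulas. An *$E$-model* is a model with $\sigma(\theta)=P$ for all $\theta\in E$. A model is *standard* if, for each $a$, any two worlds in different cells of $\pi(a)$ disagree on an atom $p$ with $a\in s(p)$. By Lemma 1, this amounts to $\pi(a)=\Pi_a$.

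Our main case is $E=\mathsf{Mod}$. A problem-sensitive model becomes a standard $\mathsf{Mod}$-model if we set $\pi(a)=\Pi_a$, $\sigma(p)=s(p)$, and $\sigma(\theta)=P$ for $\theta\in\mathsf{Mod}$. Every standard $\mathsf{Mod}$-model arises in this way, up to replacing $\sigma(p)$ by $s(p)$, which changes no truth value. So the whole of $\mathcal L$ is interpreted on the models of Definition 1, without any further primitive.

Two other cases deserve mention. If $E=\emptyset$, relevance is an independent condition on every basic formula. If $E\supseteq\mathsf{Prop}$, a Boolean formula solves $a$ iff the truth set of each of its atoms is a union of cells of $\pi(a)$. This is the subject-matter condition of [1], as presented in [14, Section 3].

**Proposition 2.** *For every $E$, principle 3 is valid on $E$-models. With at least two agents, principles 1 and 2 fail on a standard $E$-model.*

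*Proof.* If $w\models I_i\varphi$, then $[\![\varphi]\!]$ is nonempty by seriality. By Lemma 1 it is a union of cells of $\pi(f_i(w))$, so it contains a cell. For the second claim, take the model of Proposition 1 with $\pi(a)=\Pi_a$ and $\sigma$ constantly $P$. The set $[\![I_jp]\!]=\{w\}$ is not a union of cells, so $S_iI_jp$ and $I_iI_jp$ fail at $w$. ∎

### 4.2 Axiomatization, Completeness, and Complexity

Table 1 defines the system $\mathsf{Log}_E$. The system $\mathsf{Log}^-_E$ is formulated in $\mathcal L^-$ and omits Ax9 and Ax10. We write $\Gamma\vdash\varphi$ if $\gamma\to\varphi$ is a theorem for some finite conjunction $\gamma$ of members of $\Gamma$. Semantic consequence is preservation of truth at a world.

| Label | Axiom / Rule |
|---|---|
| CPL | Classical tautologies and modus ponens |
| S5 | The S5 axioms and necessitation for $\boxplus$ |
| Bel | The axioms K, D, 4, 5 for $B_i$, and $\boxplus\varphi\to B_i\varphi$ |
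| Ax1 | $I_G\top$ |
| Ax2 | $I_G\varphi\to S_G\varphi$ |
| Ax3 | $I_i\varphi\to\neg I_i\neg\varphi$ |
| Ax4 | $(I_G\varphi\wedge I_G\psi)\leftrightarrow I_G(\varphi\wedge\psi)$ |
| Ax5 | $\boxplus((\psi\wedge\bigwedge_{i\in G}\chi_i)\to\varphi)\to((I_G\psi\wedge\bigwedge_{i\in G}B_i\chi_i\wedge S_G\varphi)\to I_G\varphi)$ |
| Ax6 | $I_G\varphi\to I_H\varphi$, for $G\subseteq H$ |
| Ax7 | $S_G\neg\varphi\leftrightarrow S_G\varphi$, and $S_G(\varphi\circ\psi)\leftrightarrow(S_G\varphi\wedge S_G\psi)$ for $\circ\in\{\wedge,\vee\}$ |
| Ax8 | $S_G\theta\to S_G\theta^-$, for basic $\theta$ |
| Ax9 | $\neg C_G\bot$, and $\boxplus(\varphi\to\psi)\to(C_G\varphi\to C_G\psi)$ |
| Ax10 | $(C_G\varphi\wedge S_H\psi)\to(C_H(\varphi\wedge\psi)\vee C_G(\varphi\wedge\neg\psi))$, for $G\subseteq H$, with $G$ possibly empty |
| Ext | $(S_G\theta^-\wedge S_G\psi\wedge\boxplus(\theta\leftrightarrow\psi))\to S_G\theta$, for $\theta\in E$ |

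*Table 1: The system $\mathsf{Log}_E$.*

Ax1–Ax5 adapt the axioms of [14], with Ax5 now letting beliefs serve as side premises. Ax6–Ax8 describe pooling and the structure of solutions. Ext says that a formula in $E$ whose content is a solution becomes a solution itself as soon as it is necessarily equivalent to one.

Ax10 links control to solutions. Suppose an option of $G$ forces $\varphi$, and the options of a larger group $H$ settle $\psi$. Then either that option excludes $\psi$, or $H$ can refine it to an option that forces $\psi$.

**Theorem 1.** *For every set $E$ of basic formulas, $\mathsf{Log}_E$ is sound and strongly complete for $\mathcal L$ with respect to $E$-models. The same holds for $\mathsf{Log}^-_E$ and $\mathcal L^-$.*

The proof is in Appendix A. On the old language, nothing is lost and nothing is added.

**Corollary 1.** *Let $E\subseteq\mathsf{Mod}$ and $\Gamma\cup\{\varphi\}\subseteq\mathcal L_0$. Then $\Gamma\vdash\varphi$ in $\mathsf{Log}_E$ iff $\Gamma$ entails $\varphi$ on problem-sensitive models, iff $\Gamma\vdash\varphi$ in $\mathsf{Log}$.*

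*Proof.* An $E$-model yields a problem-sensitive model if we keep the values of $s$ on atoms and forget $\pi$ and $\sigma$. A problem-sensitive model yields a standard $\mathsf{Mod}$-model, which is an $E$-model. Neither passage affects the truth of $\mathcal L_0$-formulas. Now apply Theorem 1 and [14, Theorem 2]. ∎

In particular, for such $E$, intention is still not closed under logical or necessary equivalence. The next theorem, proved in Appendix B, says how much of Theorem 1 survives when atoms must generate the partitions.

**Theorem 2.** *Let $E$ be any set of basic formulas and let $Q\subseteq\mathsf{Prop}$.*

1. *If $\mathsf{Prop}\setminus Q$ is infinite, both systems are strongly complete with respect to standard $E$-models for premises and conclusions whose atoms lie in $Q$. In particular, they are complete for finite sets of premises.*
2. *If $\mathsf{Prop}\setminus Q$ is finite, consequence on standard $E$-models is not compact for formulas over $Q$. Hence no sound finitary system is strongly complete for it.*
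3. *Given a decision procedure for a set of formulas, it is $\Pi^1_1$-hard to determine whether the set is unsatisfiable on standard $E$-models.*

*Parts 2 and 3 need only $\boxplus$ and the nested intention operator of one agent.*

Finally, Appendix C proves the following. Recall that $\mathsf{Ag}$ is fixed.

**Theorem 3.** *A formula of length $n$ that is satisfiable in an $E$-model is satisfiable in a standard $E$-model with $2^{O(n)}$ worlds and problems. If membership in $E$ is decidable in polynomial time, then satisfiability on $E$-models is*

1. *EXPTIME-complete for $\mathcal L^-$ and for $\mathcal L_0$;*
2. *NEXPTIME-complete for $\mathcal L$, even for formulas with one agent in which $I$ and $C$ have Boolean arguments.*

## 5 Conclusions and Future Work

We have extended the completeness theorem of [14] to nested intention, belief, control and groups. We have also located the point at which strong completeness fails on models of the original kind. Of the four additions, only control changes the complexity class for which satisfiability is complete.

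Several questions remain. We have not treated dynamics. An update changes the truth sets of intention reports, and with them the solution sets, so reduction axioms may require a richer language. Our group intention is a pooled notion, and shared intention based on common belief would need a separate treatment. It would also be interesting to assume that agents are independent, or that they know their own problems.

## A Proof of Theorem 1: Soundness and Completeness

We pass from a consistent set to a set of types, and from there to a model. The treatment of conative alternatives follows [14]. Copying worlds to obtain the right intersections of relations is familiar from distributed knowledge [9]. The further work lies in finding the partitions.

**Lemma 2 (Soundness).** *Both systems are sound for $E$-models.*

*Proof.* CPL, S5 and Bel are standard. Ax1, Ax2, Ax4, Ax7 and Ax8 follow from Definition 3 and Lemma 1. Ax3 uses seriality. Ax5 uses $R_G\subseteq D_i$ for $i\in G$. Ax6 uses $R_H\subseteq R_G$, $f_G(w)\le f_H(w)$ and upward closure. Ax9 holds because cells are nonempty and the clause for $C_G$ is monotone.

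For Ax10, suppose its antecedent holds at $w$. Take a cell $X\subseteq[\![\varphi]\!]$ of $\pi(f_G(w))$, or $X=W$ if $G=\emptyset$. If $X$ misses $[\![\psi]\!]$, the second disjunct holds. Otherwise take $x\in X\cap[\![\psi]\!]$. The cell of $x$ in $\pi(f_H(w))$ lies in $X$ by refinement, and in $[\![\psi]\!]$ by Lemma 1. So the first disjunct holds.

For Ext, the antecedent gives $f_G(w)\in s(\theta^-)$. It also makes $[\![\theta]\!]=[\![\psi]\!]$ a union of cells of $\pi(f_G(w))$. Since $\sigma(\theta)=P$, we get $f_G(w)\in s(\theta)$. ∎

From now on, fix one of the two systems. Let $\Sigma$ be a subset of its language that contains $\top$ and is closed under subformulas.

**Definition 5 (Types).** A *type* $t$ consists of a subset of $\Sigma$, for whose members we write $\varphi\in t$, and a set $t_G\subseteq\Sigma$ for each group $G$. For formulas in $\Sigma$ we require:

- **(T1)** $\top\in t$, and membership in $t$ obeys the truth tables.
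- **(T2)** $\top\in t_G$. A negation, conjunction or disjunction is in $t_G$ iff all its immediate subformulas are. If a basic $\theta$ is in $t_G$, so is $\theta^-$.
- **(T3)** If $G\subseteq H$, then $t_G\subseteq t_H$. If $I_G\varphi\in t$, then $\varphi\in t_G$.

For types $t,u,v$ we write:

- $t\,\delta_i\,u$ if $t$ and $u$ contain the same formulas $B_i\varphi$, and $B_i\varphi\in t$ implies $\varphi\in u$;
- $t\,\rho_G\,u$ if $t\,\delta_i\,u$ for all $i\in G$, and $I_H\varphi\in t$ implies $\varphi\in u$ whenever $H\subseteq G$;
- $u\approx_{t,G}v$ if $u$ and $v$ contain the same members of $t_G$.

Let $G\subseteq\mathsf{Ag}$, possibly empty. A set $X$ of types is *$(t,G)$-stable* if the following holds for every group $H\supseteq G$ and every $C_H\chi\in\Sigma$ with $C_H\chi\notin t$: for each $u\in X$ there is $v\in X$ with $v\approx_{t,H}u$ and $\chi\notin v$.

**Definition 6 (Quasi-models).** A *quasi-model* is a nonempty set $T$ of types such that, for all $t\in T$ and all formulas in $\Sigma$ of the indicated forms:

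- **(Q1)** $\boxplus\varphi\in t$ iff $\varphi\in u$ for all $u\in T$.
- **(Q2)** If $B_i\varphi\notin t$, some $u\in T$ has $t\,\delta_i\,u$ and $\varphi\notin u$.
- **(Q3)** For each $i$, some $u\in T$ has $t\,\rho_i\,u$. If $I_G\varphi\notin t$ and $\varphi\in t_G$, some $u\in T$ has $t\,\rho_G\,u$ and $\varphi\notin u$.
- **(Q4)** If $\theta\in E$, $\theta^-\in t_G$ and $\theta\notin t_G$, there are $u,v\in T$ with $u\approx_{t,G}v$, $\theta\in u$ and $\theta\notin v$.
- **(Q5)** $T$ is $(t,\emptyset)$-stable.
- **(Q6)** If $C_G\varphi\in t$ for a group $G$, there is a nonempty $(t,G)$-stable $X\subseteq T$ all of whose members contain $\varphi$.

**Lemma 3 (Existence lemma).** *Every consistent subset of $\Sigma$ is contained in a type of some quasi-model.*

*Proof.* Extend the set to a maximally consistent set $\Gamma_0$. Let $N=\{\xi:\boxplus\xi\in\Gamma_0\}$, and let $W^c$ be the set of maximally consistent sets that include $N$. By S5, $\Gamma_0\in W^c$, and all members of $W^c$ contain the same $\boxplus$-formulas [2]. We repeatedly use the following fact.

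> (†) If $\varphi$ belongs to every member of $W^c$ that includes a set $Y$, then $\boxplus(\eta\to\varphi)$ belongs to all members of $W^c$, for some finite conjunction $\eta$ of members of $Y$.

Indeed, $N\cup Y\cup\{\neg\varphi\}$ is then inconsistent. So $\vdash\nu\to(\eta\to\varphi)$ for some $\nu\in N$ and some such $\eta$, and necessitation and K give the claim.

The type of $\Gamma\in W^c$ consists of $\Gamma\cap\Sigma$ and the sets $\{\varphi\in\Sigma:S_G\varphi\in\Gamma\}$. It satisfies (T1)–(T3) by maximal consistency, Ax1, Ax2 and Ax6–Ax8. Let $T$ be the set of these types.

Fix $\Gamma\in W^c$ with type $t$, and put $\mathrm{Sol}_G=\{\psi:S_G\psi\in\Gamma\}$. This set contains $\top$ and is closed under $\neg$ and $\wedge$. Hence, if $\Delta,\Delta'\in W^c$ and $\mathrm{Sol}_G\cap\Delta\subseteq\Delta'$, their types are related by $\approx_{t,G}$. We check the six conditions for $t$.

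*(Q1).* One direction holds by the definition of $W^c$. The other is (†) with $Y=\emptyset$.

*(Q2).* Let $Y_i=\{\chi:B_i\chi\in\Gamma\}$. It contains $\top$ and is closed under conjunction. By axioms 4 and 5, the type of any $\Delta\supseteq Y_i$ is a $\delta_i$-successor of $t$. If every such $\Delta\in W^c$ contains $\varphi$, then (†) and Bel give $B_i\varphi\in\Gamma$.

*(Q3).* Suppose $S_G\varphi\in\Gamma$ and $I_G\varphi\notin\Gamma$, where $\varphi$ need not lie in $\Sigma$. Let
$$Y=\{\psi:I_G\psi\in\Gamma\}\cup\bigcup_{i\in G}Y_i.$$
By Ax6 and the previous case, the type of any $\Delta\supseteq Y$ is a $\rho_G$-successor of $t$. Suppose every such $\Delta\in W^c$ contains $\varphi$. By (†), Ax1 and Ax4, there are $\psi$ with $I_G\psi\in\Gamma$ and $\chi_i\in Y_i$ such that $\boxplus((\psi\wedge\bigwedge_{i\in G}\chi_i)\to\varphi)\in\Gamma$. Ax5 then gives $I_G\varphi\in\Gamma$, a contradiction.

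This proves the second part of (Q3). The first is the case $G=\{i\}$ and $\varphi=\bot$, since $\bot\in\mathrm{Sol}_i$, and $I_i\bot\notin\Gamma$ by Ax1 and Ax3.

*(Q4).* We use the usual compactness argument for definability. Assume the hypotheses of (Q4), and let
$$Y=\{\psi\in\mathrm{Sol}_G:\boxplus(\theta\to\psi)\in\Gamma\}.$$
This set contains $\top$ and is closed under conjunction. If every member of $W^c$ including $Y$ contained $\theta$, then (†) would give $\psi\in Y$ with $\boxplus(\theta\leftrightarrow\psi)\in\Gamma$. Ext would then give $\theta\in t_G$. So there is $\Delta\in W^c$ with $Y\subseteq\Delta$ and $\theta\notin\Delta$.

Suppose every member of $W^c$ including $\mathrm{Sol}_G\cap\Delta$ contained $\neg\theta$. Then (†) would give $\psi\in\mathrm{Sol}_G\cap\Delta$ with $\boxplus(\theta\to\neg\psi)\in\Gamma$. Hence $\neg\psi\in Y\subseteq\Delta$, which is impossible. So some $\Delta'\in W^c$ includes $\mathrm{Sol}_G\cap\Delta$ and contains $\theta$. The types of $\Delta'$ and $\Delta$ are as required.

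*(Q5) and (Q6).* Let $C_G\varphi\in\Gamma$, where $G$ may be empty. For $G=\emptyset$, the formulas in Ax9 are theorems of S5, so we may use Ax9 in that case too.

Call a set of formulas *forceable* if $C_G\xi\in\Gamma$ for every finite conjunction $\xi$ of its members. By Ax9, $\{\varphi\}$ is forceable. By Zorn's lemma it extends to a maximal forceable set $F$. Let
$$Z=\{\Delta\in W^c:F\subseteq\Delta\}.$$
If $Z$ were empty, (†) and Ax9 would give $C_G\bot\in\Gamma$, contrary to Ax9. So $Z\ne\emptyset$. We claim that the set of types of members of $Z$ is $(t,G)$-stable.

Let $H\supseteq G$ be a group, let $C_H\chi\notin\Gamma$, and let $\Delta\in Z$. It suffices to find a member of $W^c$ that includes $F\cup(\mathrm{Sol}_H\cap\Delta)$ and omits $\chi$. Suppose there is none. By (†), there are a finite conjunction $\xi$ of members of $F$ and a formula $\psi\in\mathrm{Sol}_H\cap\Delta$ with
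$$\boxplus((\xi\wedge\psi)\to\chi)\in\Gamma.$$
Let $\xi'$ be any finite conjunction of members of $F$. Then $C_G(\xi\wedge\xi')\in\Gamma$. Since $C_H\chi\notin\Gamma$, Ax9 gives $C_H((\xi\wedge\xi')\wedge\psi)\notin\Gamma$. Ax10 therefore yields $C_G((\xi\wedge\xi')\wedge\neg\psi)\in\Gamma$.

As $\xi'$ was arbitrary, Ax9 shows that $F\cup\{\neg\psi\}$ is forceable. By maximality, $\neg\psi\in F\subseteq\Delta$, contradicting $\psi\in\Delta$. This proves the claim, and with it (Q6).

For (Q5), take $G=\emptyset$ and $\varphi=\top$. Then $F\subseteq N$, so $Z=W^c$. ∎

If we work in $\mathcal L^-$, conditions (Q5) and (Q6) are vacuous, and the proof uses neither Ax9 nor Ax10.

We now turn a quasi-model $T$ into a model $M_T$. A *label* is either the symbol $*$ or a pair $\ell=(t,C_G\varphi)$ with $t\in T$, $G$ a group and $C_G\varphi\in t$. Put $X_*=T$. For every other label $\ell$, choose a set $X_\ell$ as in (Q6).

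- **Worlds** are the triples $(u,\ell,K)$, where $\ell$ is a label, $u\in X_\ell$ and $K$ is a group. We call $u$ the type of this world. An atom in $\Sigma$ is true at a world iff it belongs to its type. Other atoms are interpreted arbitrarily.
- **Relations.** A world of type $t$ is $D_i$-related to $(u,\ell,K)$ iff $t\,\delta_i\,u$. It is $R_i$-related to $(u,\ell,K)$ iff $i\in K$ and $t\,\rho_K\,u$.
- **Problems** are the pairs $(t,G)$, with $t\in T$ and $G$ a group, together with a bottom $\mathbf 0$ and a top $\mathbf 1$. We put $(t,G)\le(u,H)$ iff $t=u$ and $G\subseteq H$. At worlds of type $t$, the value of $f_i$ is $(t,\{i\})$, so the value of $f_G$ is $(t,G)$.
- **Partitions.** The problem $(t,H)$ *sees* exactly the labels $(t,C_G\varphi)$ with $G\subseteq H$. The *mark* of a world for $(t,H)$ is its label if that label is seen, and $*$ otherwise. Two worlds share a cell of $\pi(t,H)$ iff they have the same mark and their types are related by $\approx_{t,H}$. We let $\pi(\mathbf 0)=\{W\}$ and let $\pi(\mathbf 1)$ be discrete.
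- **Relevance.** For basic $\theta\in\Sigma\setminus E$, let $\sigma(\theta)=\{\mathbf 1\}\cup\{(t,G):\theta\in t_G\}$. For all other basic $\theta$, let $\sigma(\theta)=P$.

**Lemma 4.** *$M_T$ is an $E$-model.*

*Proof.* Each $\delta_i$ is transitive and Euclidean by its definition, and hence so is $D_i$. We have $R_i\subseteq D_i$ by the definition of $\rho_K$. Both relations are serial by (Q3), using worlds of the form $(u,*,\{i\})$.

The problems form a complete lattice. Pairs with a common first coordinate are joined by taking the union of their groups, and pairs with different first coordinates have join $\mathbf 1$. The sets $\sigma(\theta)$ are upward closed by (T3).

Let $H\subseteq H'$. Every label seen by $(t,H)$ is seen by $(t,H')$. So worlds with the same mark for $(t,H')$ have the same mark for $(t,H)$. Since also $t_H\subseteq t_{H'}$, the partition $\pi(t,H')$ refines $\pi(t,H)$. ∎

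**Lemma 5 (Truth lemma).** *For all $\varphi\in\Sigma$, $t\in T$ and groups $G$:*

*(a) $\varphi$ is true at a world of type $t$ iff $\varphi\in t$;*

*(b) $(t,G)\in s(\varphi)$ iff $\varphi\in t_G$.*

*Proof.* We first record a property of the cells.

> (‡) The types occurring in a cell of $\pi(t,H)$ with mark $m$ form an entire $\approx_{t,H}$-class of $X_m$.

For $m\ne*$, this holds because the worlds with mark $m$ are exactly those with label $m$. For $m=*$, it holds because every type in $T$ occurs with label $*$.

We argue by induction, proving (a) before (b) for each formula. The cases of $\top$ and the connectives follow from (T1) and (T2). Claim (a) holds for atoms by definition, for $\boxplus\psi$ by (Q1), and for $B_i\psi$ by (Q2) and the definition of $\delta_i$.

*Claim (a) for $I_G\psi$.* The $R_G$-successors of a world of type $t$ are the worlds $(u,\ell,K)$ with $G\subseteq K$ and $t\,\rho_K\,u$. If $I_G\psi\in t$, all these $u$ contain $\psi$, and $\psi\in t_G$ by (T3). So $I_G\psi$ is true by the induction hypothesis.

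If $I_G\psi\notin t$, there are two cases. If $\psi\notin t_G$, then $(t,G)\notin s(\psi)$. Otherwise (Q3) provides a successor $(u,*,G)$ at which $\psi$ is false. In both cases $I_G\psi$ is false.

*Claim (a) for $C_H\psi$.* If $C_H\psi\in t$, the label $\ell=(t,C_H\psi)$ is seen by $(t,H)$. Since $X_\ell\ne\emptyset$, some cell has mark $\ell$. By the induction hypothesis, $\psi$ is true throughout that cell.

If $C_H\psi\notin t$, take any cell of $\pi(t,H)$ and let $m$ be its mark. By (Q5) or (Q6), $X_m$ is $(t,G)$-stable for some $G\subseteq H$. By (‡), the cell contains a world whose type omits $\psi$. So no cell lies in $[\![\psi]\!]$.

*Claim (b) for basic $\theta$.* Suppose $\theta\in t_G$. Then $(t,G)\in\sigma(\theta)$. Also $(t,G)\in s(\theta^-)$, by (T2) and the induction hypothesis. By (a), $\theta$ has a constant truth value on each cell of $\pi(t,G)$. Hence $(t,G)\in s(\theta)$.

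Suppose $\theta\notin t_G$. If $\theta\notin E$, then $(t,G)\notin\sigma(\theta)$. If $\theta^-\notin t_G$, then $(t,G)\notin s(\theta^-)$. In the remaining case, take $u,v$ from (Q4). The worlds $(u,*,G)$ and $(v,*,G)$ share a cell of $\pi(t,G)$, and by (a) they disagree on $\theta$. In every case $(t,G)\notin s(\theta)$. ∎

*Proof of Theorem 1.* Soundness is Lemma 2. If $\Gamma\nvdash\varphi$, then $\Gamma\cup\{\neg\varphi\}$ is consistent. Take $\Sigma$ to be the whole language. By Lemmas 3–5, this set is true at a world of an $E$-model. ∎

## B Proof of Theorem 2: Standard Models

**Lemma 6.** *Every type of a quasi-model belongs to a countable quasi-model.*

*Proof.* This is a Löwenheim–Skolem argument. Fix the sets $X_\ell$, and choose witnesses for all existential demands. These are the counterexamples in (Q1), the types in (Q2)–(Q4), a member of each $X_\ell$, and the types $v$ required by the stability of $T$ and of each $X_\ell$. Each demand is specified by at most two types and finitely many formulas and groups.

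Closing the given type under these choices therefore yields a countable set $T'\subseteq T$. It is a quasi-model, with the sets $X_\ell\cap T'$ witnessing (Q6). ∎

**Lemma 7.** *If $T$ is a countable quasi-model and infinitely many atoms lie outside $\Sigma$, those atoms can be interpreted so that $M_T$ is standard.*

*Proof.* The model has countably many worlds and problems, so its partitions have countably many cells in total. Give each such cell $X$ its own atom $r_X\notin\Sigma$, and put $V(r_X)=X$. If $X\in\pi(a)$, then $a\in s(r_X)$, because $\sigma(r_X)=P$. So worlds in different cells of $\pi(a)$ disagree on an atom that solves $a$. Lemmas 4 and 5 hold for any interpretation of the atoms outside $\Sigma$. ∎

*Proof of part 1.* Let $\Sigma$ consist of the formulas over $Q$ in the language under consideration. By Lemmas 3–7, every consistent subset of $\Sigma$ is true at a world of a standard $E$-model. ∎

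The remaining constructions use one agent, whose index we omit. Any other agents copy her, and $D=W\times W$. Call a model *discrete* if it has one problem, its partition is discrete, and $\sigma$ is constantly $P$. A discrete model is an $E$-model for every $E$, and in it $I$ is the ordinary box of $R$.

*Proof of part 2.* Pick $q\in Q$. Let $I^nq$ be $q$ prefixed by $n$ copies of $I$, and put $\eta_n=\neg I^nq\wedge\bigwedge_{j<n}I^jq$. Consider
$$\Gamma=\{\boxplus\neg p:p\in Q\setminus\{q\}\}\cup\{S\eta_n,\ \Diamond\eta_n:n\in\mathbb N\}.$$

Take the discrete model on $\mathbb N$ with $R(0)=\{0\}$ and $R(n+1)=\{n\}$. Let $q$ be false only at $0$, and let all other atoms be false everywhere. Then $I^jq$ holds at $n$ iff $n>j$, so $\eta_n$ holds at $n$. Thus $\Gamma$ is satisfiable, and hence consistent. By part 1, each finite subset of $\Gamma$ is satisfiable in a standard $E$-model.

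Suppose $\Gamma$ holds at a world $w$ of a standard model. Only $q$ and the finitely many atoms outside $Q$ can vary in truth value, so $\pi(f(w))$ is finite. But by Lemma 1, the sets $[\![\eta_n]\!]$ are nonempty unions of its cells, and they are pairwise disjoint. This is a contradiction. ∎

*Proof of part 3.* It is $\Pi^1_1$-complete to determine whether a nonempty recursive tree $U\subseteq\mathbb N^{<\mathbb N}$ has no infinite branch [20, Chapter 16]. Effectively list the atoms, without repetition, as $q$ and $p_\tau$ for $\tau\in\mathbb N^{<\mathbb N}$. Let $\Gamma_U$ consist of:

- $q$, $\neg Iq$ and $\Diamond p_{\langle\rangle}$;
- $\neg p_\tau$ and $\boxplus(p_\tau\to I(q\wedge Iq))$, for all $\tau$;
- $\boxplus(p_\tau\to I\neg p_\upsilon)$, whenever $\upsilon$ is not a child of $\tau$ in $U$.

This set is decidable uniformly in $U$. We show that it is satisfiable in a standard $E$-model iff $U$ has an infinite branch.

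Suppose $\Gamma_U$ holds at $w$ in a standard model. Let $u\models p_\tau$ and $v\in R(u)$. The formula $q\wedge Iq$ solves $f(u)$, is true at $v$, and is false at $w$. By Lemma 1, $v$ and $w$ lie in different cells of $\pi(f(u))$, so they disagree on an atom. Both satisfy $q$, and $w$ satisfies no other atom. Hence $v\models p_\upsilon$ for some $\upsilon$, and $\upsilon$ must be a child of $\tau$ in $U$. Starting from a world satisfying $p_{\langle\rangle}$ and iterating, we obtain an infinite branch.

Conversely, let $\langle\rangle=\tau_0,\tau_1,\ldots$ be an infinite branch. Take the discrete model with worlds $w,z,u_0,u_1,\ldots$ and
$$R(w)=R(z)=\{z\},\qquad R(u_n)=\{u_{n+1}\}.$$
The true atoms are $q$ at $w$, none at $z$, and $q,p_{\tau_n}$ at $u_n$. Distinct worlds disagree on an atom, so the model is standard. It satisfies $\Gamma_U$ at $w$. ∎

## C Proof of Theorem 3: Finite Models and Complexity

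**Finite models.** Let $\varphi$ have length $n$, and let $\Sigma$ consist of $\top$ and the subformulas of $\varphi$. There are $2^{O(n)}$ types. By Lemmas 2–5, $\varphi$ is satisfiable in an $E$-model iff it belongs to a type of some quasi-model $T$. The model $M_T$ then has $2^{O(n)}$ labels, worlds and problems. By Lemma 7 it can be made standard.

**Upper bounds.** For $\mathcal L$, guess $T$ and the sets $X_\ell$. Then check (Q1)–(Q6), and that some type in $T$ contains $\varphi$. This takes nondeterministic exponential time.

For $\mathcal L^-$ we use elimination of types [19]. For each set $Z$ of $\boxplus$-formulas in $\Sigma$, do the following.

1. Start with all types whose $\boxplus$-formulas are exactly those in $Z$, and which contain $\psi$ for every $\boxplus\psi\in Z$.
2. Repeatedly delete any type that violates (Q2), (Q3) or (Q4) in the current set.
3. Accept if some remaining type contains $\varphi$ and, for each $\boxplus\psi\in\Sigma\setminus Z$, some remaining type omits $\psi$.

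On acceptance, the remaining types form a quasi-model. Conversely, any quasi-model is included in the initial set for some $Z$. None of its types is ever deleted, since their witnesses lie in that quasi-model. So the procedure is correct, and it runs in deterministic exponential time.

**Lower bound for $\mathcal L_0$.** Satisfiability over all Kripke models for the basic modal language with a box $\Box$ and the universal modality $\mathsf A$ is EXPTIME-hard [12]. Let $\lambda$ be a formula of that language, built with $\neg,\wedge,\Box,\mathsf A$. Take an atom $e$, and an atom $q_\psi$ for each subformula $\psi$ of $\lambda$. Put
$$p^\circ=q_p,\qquad(\neg\psi)^\circ=\neg q_\psi,\qquad(\psi\wedge\chi)^\circ=q_\psi\wedge q_\chi,$$
$$(\Box\psi)^\circ=I(e\to q_\psi),\qquad(\mathsf A\psi)^\circ=\boxplus(e\to q_\psi).$$
Let $\lambda'\in\mathcal L_0$ be
$$e\wedge q_\lambda\wedge\boxplus\Big(Se\wedge\bigwedge_\psi\big(Sq_\psi\wedge(q_\psi\leftrightarrow\psi^\circ)\big)\Big).$$

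Given a model of $\lambda'$, restrict $R$ to the $e$-worlds and interpret each $p$ as $q_p$. Every formula $e\to q_\psi$ solves the problem at every world. By induction, $\psi$ holds at a world of this Kripke model iff $q_\psi$ holds there. So $\lambda$ is satisfiable.

Conversely, take a Kripke model of $\lambda$. Make $e$ true at all its worlds, and make $q_\psi$ true where $\psi$ is. Add a world at which $e$ is false, and make it accessible from every world, including itself. At the new world, define the $q_\psi$ by recursion so that $q_\psi\leftrightarrow\psi^\circ$ holds. The resulting discrete model satisfies $\lambda'$.

**Lower bound for $\mathcal L$.** The following problem is NEXPTIME-hard [3, Section 6.1]. The input is a finite set of tiles, horizontal and vertical matching relations, and tiles $d_0,\ldots,d_{n-1}$. The question is whether the $2^n\times2^n$ torus can be tiled with $d_j$ at position $(j,0)$ for all $j<n$.

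Put $m=2n$, so that a position has $m$ bits. A world satisfying the atom $e$ will describe two tiled positions. The first position is coded by atoms $x_1,\ldots,x_m$ and its tile by atoms $c_d$. The second is coded by $x_{m+1},\ldots,x_{2m}$ and its tile by atoms $c'_d$. We also use *signal* atoms $y_k^0,y_k^1$ for $1\le k\le m$, and $z_d$ for each tile $d$.

Let $\varepsilon$ be a Boolean formula of polynomial size saying that:

- exactly one $c_d$ and exactly one $c'_d$ is true;
- if the second position is the right or upper neighbour of the first, the two tiles match accordingly;
- if the first position is $(j,0)$ with $j<n$, its tile is $d_j$;
- $y^1_k\leftrightarrow x_{m+k}$, $y^0_k\leftrightarrow\neg x_{m+k}$ and $z_d\leftrightarrow\neg c'_d$ hold for all $k$ and $d$.

A world satisfying $\varepsilon$, with first position $b_1\ldots b_m$ and first tile $d$, *selects* the signals $y_1^{b_1},\ldots,y_m^{b_m},z_d$. A world satisfying $\varepsilon$ makes all these signals true iff its second position is $b_1\ldots b_m$ and its second tile differs from $d$.

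Put $\chi=\bigwedge_k(y^0_k\vee y^1_k)\wedge\bigvee_dz_d$. Let $\Phi$ be the conjunction of $e$ and
$$\boxplus\Big(e\to\Big(\varepsilon\wedge\neg C\chi\wedge\bigwedge_{k\le m}\big((x_k\to Sy^1_k)\wedge(\neg x_k\to Sy^0_k)\big)\wedge\bigwedge_d(c_d\to Sz_d)\Big)\Big),\tag{1}$$
$$\bigwedge_{k\le2m}\Diamond\Big(Se\wedge\bigwedge_{j\ne k}Sx_j\wedge\neg Cx_k\wedge\neg C\neg x_k\Big).\tag{2}$$

Suppose $\Phi$ is satisfiable. By (2) and Lemma 1, for each $k$ there is a partition whose cells fix $e$ and all $x_j$ with $j\ne k$, and each of whose cells contains both values of $x_k$. So any one position bit of an $e$-world can be flipped to give another $e$-world. Hence every pair of positions is described by some $e$-world.

Let $w$ and $u$ be $e$-worlds such that the first position of $w$ is the second position of $u$. If the corresponding tiles differed, $u$ would satisfy all the signals selected by $w$. By (1) and Lemma 1, so would every world in the $\pi(f(w))$-cell of $u$. That cell would lie in $[\![\chi]\!]$, contradicting $w\models\neg C\chi$. So the tiles agree. Every position occurs both as a first and as a second position, so each position receives a unique tile. By $\varepsilon$, this assignment is a tiling of the required kind.

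Conversely, suppose a tiling is given. Let $A$ be the set of atoms in $\Phi$. The worlds of our model are the following valuations of $A$, with all other atoms false:

- for each pair of positions, the valuation that satisfies $e\wedge\varepsilon$ and describes these positions with their tiles;
- all valuations that falsify both $e$ and $\chi$, which we call *auxiliary*.

Let $P=2^A$, with union as fusion. Let $\pi(a)$ be the partition by agreement on $a$. Let $\sigma$ be constantly $P$, and let $R=W\times W$. Then $Sp$ holds at $w$ whenever $p\in f(w)$.

The problem of an $e$-world is its set of selected signals. There are at least $2^{2m}$ auxiliary worlds. For each $k\le2m$, give a different one of them the problem $\{e\}\cup\{x_j:j\ne k\}$. Give the remaining worlds the problem $\emptyset$.

Formula (2) holds, because every assignment to $x_1,\ldots,x_{2m}$ occurs both among the $e$-worlds and among the auxiliary worlds.

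For (1), only $\neg C\chi$ needs checking. Let $w$ be an $e$-world and let $u$ be any world. We find a world falsifying $\chi$ in the $\pi(f(w))$-cell of $u$. If $u$ is auxiliary, $u$ itself will do. Otherwise $u$ falsifies some signal selected by $w$, since both worlds follow the same tiling. Consider the valuation whose only true atoms are the signals selected by $w$ that are true at $u$. It falsifies $e$ and $\chi$, so it is an auxiliary world, and it lies in the cell of $u$.

Thus $\Phi$ holds at every $e$-world. It has polynomial size and one agent, and all its occurrences of $I$ and $C$ have Boolean arguments. ∎
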